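# Rotation Is the Only Obstacle to Payoff-Based Gradient Play in Pseudo-Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who learn in a convex game from their own cost values alone, using the memoryless projected scheme of Tatarenko and Kamgarpour. The scheme was proposed for all games with a pseudo-monotone game mapping, but it can cycle. We determine its long-run behavior on this entire class. Almost surely, its limit set is either a Nash equilibrium or a flat torus swept out by a rotation about a Nash equilibrium. Convergence is guaranteed if and only if the game contains no two-dimensional disc on which gradient play rotates. Moreover, local convergence near one equilibrium implies global convergence. Finally, if each cost is strictly convex in the agent's own action, the scheme converges for all individual learning rates outside the zero set of a polynomial. It then suffices that each agent draws its rate at random, once.

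**Keywords:** learning in games, payoff-based algorithm, pseudo-monotone mapping, limit set

## 1. Introduction

Participants in markets and networks often see what they pay, but neither the formula behind the payment nor the decisions of others. A simple way to learn in this situation is payoff-based gradient play. Each agent perturbs its action, observes one cost value, and takes a projected step along the resulting gradient estimate. This paper asks when that procedure finds a Nash equilibrium, and what it does when it fails.

Tatarenko and Kamgarpour (2016) proposed such a procedure and stated that it converges in every convex game with a pseudo-monotone game mapping. The statement does not hold in this generality. Its proof selects a limit point that depends on the point with which it is compared, and gradient play is now well known to cycle in matching pennies (Mertikopoulos et al., 2018; Tatarenko and Kamgarpour, 2020).

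Later work has taken two routes. The first strengthens the assumption, for example to strict monotonicity or variational stability (Bravo et al., 2018; Mertikopoulos and Zhou, 2019). The second changes the algorithm. Tikhonov regularization gives convergence in monotone games (Tatarenko and Kamgarpour, 2020). Extragradient or optimistic steps with growing sample sizes give convergence in pseudo-monotone problems and merely coherent games (Iusem et al., 2017; Huang and Hu, 2023). Neither route describes the original procedure on the original class.

For *monotone* mappings there is a classical description in continuous time. The flow is nonexpansive, it acts by isometries on its limit sets (Dafermos and Slemrod, 1973), and its time averages converge to an equilibrium (Baillon and Brezis, 1976). All three properties can fail under pseudo-monotonicity, which constrains only the signs of certain inner products.

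We make three contributions.

1. We prove that these sign conditions nevertheless force linear structure. On every limit set, the gradient flow is a linear rotation about a Nash equilibrium, run at a variable speed (Theorem 1). The game mapping need only be Lipschitz, and equilibria may be degenerate, non-unique, or on the boundary.
2. We give a necessary and sufficient condition for convergence, and show that it can be checked near any single equilibrium (Theorem 2).
3. We prove that if best replies at equilibria are unique, then almost every choice of individual learning rates gives convergence (Theorem 3). No memory, regularization or averaging is added. To our knowledge, this is new even for monotone games.

Several earlier results are close to parts of this work. Bianchi et al. (2003) showed that if a mapping on $\mathbb R^n$ and its negative are both pseudo-monotone, then it is a positive multiple of an affine skew mapping. Our Lemma 3 is a local variant, and the main work lies in showing that a limit set forces its hypothesis. Wang and Chizat (2023) proved local convergence in generic min-max games with partial curvature, and Chasnov et al. (2019) studied unequal learning rates near stable equilibria. Theorem 3 is global, and genericity is required of the rates only. For best-response dynamics in two classes of monotone games, a recent preprint (arXiv:2612.39751) also traces non-convergence to a simple periodic trajectory.

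Section 2 formulates the problem. Section 3 presents the algorithm, the results and their proofs. Section 4 works through a three-player game, and Section 5 concludes.

**Notations and basic definitions.** We write $[N]=\{1,\dots,N\}$, $(\cdot,\cdot)$ for the Euclidean inner product, and $P_E$ for the orthogonal projection onto a subspace $E$. The normal cone of a convex set $C$ at $x$ is $\mathcal N_C(x)=\{\nu:(\nu,z-x)\le0\ \ \forall z\in C\}$. The limit set of a sequence or trajectory is the set of its accumulation points as time tends to infinity.

**Definition 1.** A mapping $M$ is *pseudo-monotone* on $C$ if, for all $x,y\in C$,
$$(M(y),x-y)\ge0\ \Longrightarrow\ (M(x),x-y)\ge0. \tag{1}$$

Exchanging $x$ and $y$ and taking the contrapositive shows that (1) also holds with both inequalities strict.

## 2. Problem Formulation

### 2.1 Pseudo-Monotone Games

There are $N$ players with action sets $A_i\subset\mathbb R^d$ and costs $J_i$. Put $n=Nd$ and $A=A_1\times\dots\times A_N$. We use the assumptions of Tatarenko and Kamgarpour (2016).

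**Assumption 1.** Each $A_i$ is nonempty, compact and convex. Each $J_i$ is continuously differentiable on $\mathbb R^n$ and convex in $a^i$.

**Assumption 2.** The game mapping $M(a)=[\nabla_{a^i}J_i(a)]_{i=1}^N$ is $L$-Lipschitz on $\mathbb R^n$ and pseudo-monotone on $A$.

**Assumption 3.** Each $J_i$ has at most polynomial growth.

A point $a^*\in A$ is a *Nash equilibrium* if each $a^{i*}$ minimizes $J_i(\cdot,a^{-i*})$ over $A_i$. It is *strict* if each of these minimizers is unique.

### 2.2 Variational Inequalities and the Gradient Flow

A point $z\in C$ solves $VI(C,M)$ if $(M(z),x-z)\ge0$ for all $x\in C$. We use three standard facts (Facchinei and Pang, 2003):

- A solution exists if $M$ is continuous and $C$ is nonempty, compact and convex.
- The solution set is then compact, and it is convex if $M$ is pseudo-monotone.
- The Nash equilibria are exactly the solutions of $VI(A,M)$.

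The *gradient flow* of the game is
$$\dot y(s)\in-M(y(s))-\mathcal N_A(y(s)). \tag{2}$$
From each point of $A$ it has a unique Lipschitz solution on $[0,\infty)$, which depends continuously on that point (Brezis, 1973). Its rest points are the Nash equilibria. Every solution satisfies
$$\|y(s')-z\|^2-\|y(s)-z\|^2\le-2\int_s^{s'}(M(y),y-z)\qquad(z\in A,\ s\le s'). \tag{3}$$

By an *invariant set* we mean a nonempty compact subset of $A$ that solutions of (2) cannot leave. It is *minimal* if it contains no smaller invariant set. By Zorn's lemma, every invariant set contains a minimal one. Every trajectory in a minimal set is dense in it. A continuous function that is nonincreasing along trajectories in a minimal set is constant there, because its minimizers form an invariant set.

The next definition describes the motion familiar from matching pennies.

**Definition 2.** A *vortex* centered at a Nash equilibrium $a^*$ is a disc $a^*+\{w\in\Pi:\|w\|\le r\}\subset A$, with $\Pi$ a two-dimensional subspace and $r>0$, such that
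$$\varphi(w)\,Uw-M(a^*+w)\in\mathcal N_A(a^*)\qquad(w\in\Pi,\ 0<\|w\|\le r). \tag{4}$$
Here $U$ is a rotation of $\Pi$ by a right angle and $\varphi$ is a positive function.

The cone $\mathcal N_A(a^*)$ is orthogonal to $\Pi$, and is therefore contained in $\mathcal N_A(a^*+w)$. Hence $\varphi$ is continuous, and the concentric circles of a vortex are periodic orbits of (2). At an interior equilibrium, (4) reads $M(a^*+w)=\varphi(w)Uw$.

## 3. Solution Approach

### 3.1 Payoff-Based Algorithm and Main Results

Player $i$ stores a mean $\mu^i(t)\in A_i$, which serves as its action. At time $t$ it draws a state $x^i(t)$ from the normal distribution with mean $\mu^i(t)$ and covariance $\sigma^2(t)I_d$, independently of the others. It observes the number $J_i(x(t))$ and sets
$$\mu^i(t+1)=\operatorname{Proj}_{A_i}\Big[\mu^i(t)-\rho_i\,\gamma(t)\sigma^2(t)\,J_i(x(t))\frac{x^i(t)-\mu^i(t)}{\sigma^2(t)}\Big]. \tag{5}$$
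The constant $\rho_i>0$ is the player's *learning rate*. We call the positive sequences $\gamma,\sigma$ *admissible* if $\sigma(t)\to0$ and
$$\sum_t\gamma(t)\sigma^2(t)=\infty,\qquad\sum_t\gamma(t)\sigma^3(t)<\infty,\qquad\sum_t\gamma^2(t)<\infty.$$
For $\rho_1=\dots=\rho_N=1$, this is the procedure of Tatarenko and Kamgarpour (2016), up to the indexing of the step size. Since $x(t)-\mu(t)\to0$ in probability, convergence of the means implies convergence of the states in probability.

**Theorem 1.** *Let Assumptions 1–3 hold, let all $\rho_i=1$, and let $\gamma,\sigma$ be admissible. Almost surely, the limit set $\Omega$ of $\mu(t)$ has the form*
$$\Omega=a^*+\overline{\{e^{\theta K}w:\theta\in\mathbb R\}}, \tag{6}$$
*where $a^*$ is a Nash equilibrium, $K$ is skew-symmetric and $w\in\mathbb R^n$. The point $a^*$ lies in the relative interior of $\operatorname{conv}\Omega$. On $\Omega$, the flow (2) is $\dot y=-\varphi(y)K(y-a^*)$ with $\varphi$ continuous and positive. The same holds for the limit set of every solution of (2).*

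Thus $\Omega$ is either the point $a^*$ or a flat torus of dimension at most $n/2$. In both cases $a^*$ belongs to $\operatorname{conv}\Omega$ and is equidistant from all points of $\Omega$. So the center of the smallest ball containing the limit set is always a Nash equilibrium.

**Theorem 2.** *Let Assumptions 1–3 hold and let all $\rho_i=1$. The following are equivalent.*

1. *For every $\mu(0)\in A$ and all admissible $\gamma,\sigma$, the means converge almost surely to a Nash equilibrium.*
2. *Every solution of (2) converges.*
3. *Some Nash equilibrium has a neighborhood in $A$ from which every solution of (2) converges.*
4. *The flow (2) has no nonconstant periodic orbit.*
5. *The game has no vortex.*

**Remark 1.** Both theorems hold for arbitrary learning rates in the coordinates $a^i/\sqrt{\rho_i}$, with the blocks of $M$ multiplied by $\sqrt{\rho_i}$. This change preserves pseudo-monotonicity and the equilibria, and it brings (5) to the form (7) below. Nothing else about the algorithm is used in the proofs.

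**Theorem 3.** *Let Assumptions 1–3 hold, and suppose that every Nash equilibrium is strict. This is the case if each $J_i$ is strictly convex in $a^i$. Then there is a nonzero polynomial $p$, depending only on the game, with the following property. If $p(\rho_1,\dots,\rho_N)\ne0$, then for every $\mu(0)\in A$ and all admissible $\gamma,\sigma$, the means converge almost surely to a Nash equilibrium.*

In particular, suppose each player draws $\rho_i$ uniformly from $[1,2]$ before play begins, independently of the others. Then (5) converges almost surely in every such game.

### 3.2 Proof of Theorem 1

We first show that the distance to any invariant set is a Lyapunov function. This makes the limit set minimal. We then locate an equilibrium in the relative interior of its convex hull. Near that equilibrium the flow can be run backward forever, and this forces it to be a rotation.

**Lemma 1.** *Let $\Lambda$ be an invariant set, let $w\in A$, and let $x$ be a point of $\Lambda$ nearest to $w$. Then $(M(w),w-x)\ge0$. Consequently, $\operatorname{dist}(y(s),\Lambda)$ is nonincreasing along every solution of (2).*

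*Proof.* The solution starting at $x$ stays in $\Lambda$, so it never gets closer to $w$ than $x$ is. Apply (3) with $z=w$ and $s=0$, divide by $s'$, and let $s'\to0$. This gives $(M(x),w-x)\ge0$, and (1) gives the first claim.

The function $\operatorname{dist}^2(y(s),\Lambda)$ is Lipschitz. For almost every $s$, its derivative is at most $2(\dot y,y-x)\le-2(M(y),y-x)\le0$, where $x\in\Lambda$ is nearest to $y(s)$. ∎

The lemma applies equally to any Lipschitz pseudo-monotone mapping on a compact convex set. The next proof combines it with the dynamical systems method for stochastic approximation (Benaïm, 1996) and a separability argument familiar from stochastic Fejér sequences (Combettes and Pesquet, 2015).

**Lemma 2.** *Almost surely, the limit set of $\mu(t)$ is minimal. So is the limit set of every solution of (2).*

*Proof.* Write $\mu_t=\mu(t)$ and $\beta_t=\gamma(t)\sigma^2(t)$, and let $\mathcal F_t$ be the history before $x(t)$ is drawn. Let $g_t$ be the vector of gradient estimates in (5). Gaussian integration by parts gives $\mathbb E[g_t|\mathcal F_t]=\mathbb E[M(x(t))|\mathcal F_t]$. Hence
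$$\mu_{t+1}=\operatorname{Proj}_A[\mu_t-\beta_tg_t],\qquad g_t=M(\mu_t)+Q_t+R_t, \tag{7}$$
with $\mathbb E[R_t|\mathcal F_t]=0$. Assumptions 2 and 3 give $\|Q_t\|\le c_0\sigma(t)$ and $\mathbb E[\|g_t\|^2|\mathcal F_t]\le c_0/\sigma^2(t)$ for a constant $c_0$.

*Distances converge.* Let $\Lambda$ be invariant. Compare $\mu_{t+1}$ with a point of $\Lambda$ nearest to $\mu_t$. By Lemma 1 and nonexpansiveness of the projection,
$$\mathbb E[\operatorname{dist}^2(\mu_{t+1},\Lambda)|\mathcal F_t]\le\operatorname{dist}^2(\mu_t,\Lambda)+c_1\big(\gamma(t)\sigma^3(t)+\gamma^2(t)\sigma^2(t)\big), \tag{8}$$
where $c_1$ does not depend on $\gamma$. The last term is summable. Adding its tail sums to $\operatorname{dist}^2(\mu_t,\Lambda)$ gives a nonnegative supermartingale, so this distance converges almost surely.

The invariant sets have a countable subfamily that is dense in the Hausdorff metric. Therefore, almost surely, $\operatorname{dist}(\mu_t,\Lambda)$ converges for all invariant $\Lambda$ simultaneously.

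*The limit set $\Omega$ is invariant.* The martingales $\sum\beta_tR_t$ and $\sum\beta_t(R_t,\mu_t)$ are bounded in $L^2$. So they converge almost surely, as do $\sum\beta_t\|Q_t\|$ and $\sum\beta_t^2\|g_t\|^2$. Thus, for all $t'\ge t$ and $z\in A$,
$$\|\mu_{t'}-z\|^2-\|\mu_t-z\|^2\le-2\sum_{k=t}^{t'-1}\beta_k(M(\mu_k),\mu_k-z)+\varepsilon_t, \tag{9}$$
where $\varepsilon_t\to0$ does not depend on $t'$ or $z$.

Put $\tau_t=\sum_{k<t}\beta_k$, and let $\bar\mu=\mu_t$ on $[\tau_t,\tau_{t+1})$. Since $\beta_t\to0$, the choice $z=\mu_t$ in (9) shows that the shifts $\bar\mu(\tau_t+\cdot)$ are asymptotically equicontinuous. Given $a\in\Omega$, a subsequence of these shifts therefore converges locally uniformly to a continuous path $y$ in $\Omega$ with $y(0)=a$. By (9), this path satisfies (3).

Taking $z=y(s)$ in (3) shows that $y$ is Lipschitz. Differentiating (3) then gives $(\dot y+M(y),y-z)\le0$ for all $z\in A$, which is (2). So $\Omega$ is invariant.

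*Minimality.* Let $\Lambda\subset\Omega$ be minimal. The sequence $\operatorname{dist}(\mu_t,\Lambda)$ converges and has a subsequence tending to zero. Hence $\Omega=\Lambda$. For a solution of (2), the limit set is invariant by continuous dependence, and the same argument applies with Lemma 1 in place of (8). ∎

The next lemma turns sign conditions into linearity. Let $E$ be a Euclidean space, let $C\subset E$ be convex, and let $F:C\to E$ be pseudo-monotone. Put $b(x,y)=(F(x),y)$. Call $x$ *neutral* if $\pm x\in C$ and $(F(x),x)=(F(-x),x)=0$.

**Lemma 3.**

*(a) If $x$ and $y$ are neutral, then $\operatorname{sign}b(x,y)=-\operatorname{sign}b(y,x)$.*

*(b) Suppose all points of a ball $B\subset E$ about the origin are neutral. Then there is a skew-symmetric $K$ such that $F(x)$ is a positive multiple of $Kx$ for every $x\in B$. The same holds for every $x\in C$ with $(F(x),x)=0$ and $F(x)\ne0$.*

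*Proof.* (a) By the strict form of (1), $b(x,y)>0$ implies $b(y,-x)>0$. The map $(x,y)\mapsto(y,-x)$ has order four on neutral pairs, so this implication is an equivalence. Exchanging $x$ and $y$ gives the other sign.

(b) Take $x_1,x_2,x_3\in B$ and put $b_{jk}=b(x_j,x_k)$. The matrix $[b_{jk}]$ has zero diagonal. We claim that its determinant vanishes:
$$b_{12}b_{23}b_{31}+b_{13}b_{32}b_{21}=0. \tag{10}$$
Choose a small nonzero vector $\alpha\in\mathbb R^3$ annihilated by the first two rows, and let $z=\sum_k\alpha_kx_k\in B$. By (a), $b(z,x_1)=b(z,x_2)=0$. Since $b(z,z)=0$, we get $\alpha_3b(z,x_3)=0$.

If $\alpha_3\ne0$, then $b(x_3,z)=0$, so the third row annihilates $\alpha$ too. If $\alpha_3=0$, then one of $b_{12},b_{21}$ vanishes, and by (a) both do. In either case (10) follows.

If $F=0$ on $B$, take $K=0$. Otherwise fix $x_0\in B$ with $F(x_0)\ne0$. On the dense subset $X=\{x\in B:b(x_0,x)\ne0\}$ of $B$, define
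$$\varphi(x)=-\frac{b(x,x_0)}{b(x_0,x)}>0,\qquad G(x)=\frac{F(x)}{\varphi(x)}.$$
Identity (10) for $x_0,x,y$ says that $(G(x),y)=-(G(y),x)$ on $X$. Letting $y$ run through a basis contained in $X$ shows that $G$ is the restriction of a linear map $K$. This map is skew-symmetric.

For $x\in B$ and $w\in X$, part (a) shows that $(F(x),w)$ and $(Kx,w)$ have the same sign. Hence $F(x)$ is a positive multiple of $Kx$.

Finally, let $x\in C$ satisfy $(F(x),x)=0$ and $F(x)\ne0$. For $w\in B$, the inequality $(F(x),w)>0$ implies $(F(w),x)<0$, and hence $(Kx,w)>0$. So $Kx$ is a positive multiple of $F(x)$. ∎

A minimal set with one point is a Nash equilibrium. Theorem 1 therefore follows from Lemma 2 and the next proposition.

**Proposition 1.** *Let $\Omega$ be a minimal set with more than one point, and let $C=\operatorname{conv}\Omega$. The relative interior of $C$ contains a Nash equilibrium equidistant from all points of $\Omega$. Take it as the origin, and put $E=\operatorname{span}C$ and $F=P_EM$. Then:*

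*(a) On $\Omega$ we have $(F(x),x)=0$ and $F(x)-M(x)\in\mathcal N_A(0)$, and the flow is $\dot y=-F(y)$.*

*(b) There is an invertible skew-symmetric $K$ on $E$ such that $F(x)$ is a positive multiple of $Kx$ whenever $x\in C$ and $(F(x),x)=0$.*

*(c) $\Omega$ is the closure of $\{e^{\theta K}x:\theta\in\mathbb R\}$ for every $x\in\Omega$.*

*Proof.* **Step 1: the center.** Let $C'$ be compact and convex with $\Omega\subset C'\subset A$, and let $z$ solve $VI(C',M)$. Along a trajectory in $\Omega$, write $\dot y=-M(y)-\nu$ with $\nu\in\mathcal N_A(y)$. Then
$$\tfrac12\tfrac{d}{ds}\|y-z\|^2=-(M(y),y-z)-(\nu,y-z). \tag{11}$$
Both inner products are nonnegative. By minimality, $\|x-z\|$ is constant on $\Omega$, so both vanish almost everywhere. By continuity, $(M(x),x-z)=0$ on $\Omega$. Together with (1) and the variational inequality, this gives $(M(z),x-z)=0$ on $\Omega$.

Now take $C'=\{a\in A:\operatorname{dist}(a,C)\le\varepsilon\}$. For $x\in\Omega$, $a\in A$ and small $\delta>0$, the point $x+\delta(a-x)$ lies in $C'$. Thus
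$$0\le(M(z),x+\delta(a-x)-z)=\delta\,(M(z),a-z),$$
and $z$ is a Nash equilibrium. Letting $\varepsilon\to0$ gives a Nash equilibrium in $C$.

This equilibrium is the only solution of $VI(C,M)$. Indeed, if $z,z'\in C$ are each equidistant from all points of $\Omega$, then $(\cdot,z-z')$ is constant on $\Omega$. It is then constant on $C$, which forces $z=z'$.

Take this equilibrium as the origin, and let $r>0$ be the common norm of the points of $\Omega$. We have shown that $F(0)=0$, that $F$ has no other zero in $C$, and that $(F(x),x)=0$ on $\Omega$. Define
$$h(w)=\max_{x\in\Omega}(x,w),\qquad\text{so that}\qquad\operatorname{dist}^2(w,\Omega)=r^2+\|w\|^2-2h(w).$$

**Step 2: the origin is interior to $C$ in $E$.** We use an invariant-direction argument in the style of Birkhoff and Kellogg (1922).

Let $\mathcal T$ be the closed cone generated by $C$. If $v\in\mathcal T$ and $h(v)\le0$, then $(v,\cdot)\le0$ on $\mathcal T$, so $v=0$. By compactness, $h(v)\ge c\|v\|$ on $\mathcal T$ for some $c>0$.

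Suppose the origin is a boundary point of $C$. A supporting hyperplane shows that some $e\in C$ has $-e\notin\mathcal T$. By compactness again, there is $c'>0$ with
$$\|v+\lambda e\|\ge c'(\|v\|+\lambda)\qquad(v\in\mathcal T,\ \lambda\ge0).$$
Fix $0<\varepsilon<c/2$ and $\kappa=4Lr/(cc')$. On $C_\varepsilon=\{w\in C:\|w\|\le\varepsilon\}$, put
$$q(w)=\kappa w+(\varepsilon-\|w\|)e\in\mathcal T,$$
and let $w$ solve $VI(C_\varepsilon,F-q)$.

If $\|w\|<\varepsilon$, then $w$ also solves $VI(C,F-q)$. Choose $x\in\Omega$ with $(x,q(w))=h(q(w))$. Then
$$(q(w),x-w)\ge\tfrac c2\|q(w)\|>2Lr\|w\|\ge(F(w),x-w),$$
which contradicts that variational inequality.

Hence $\|w\|=\varepsilon$. The sum rule for normal cones gives $F(w)+\nu=\lambda w$ for some $\nu\in\mathcal N_C(w)$ and $\lambda\in\mathbb R$. Pairing with $w$ shows that $\lambda\ge0$. Now pair with $w-x$, where $x\in\Omega$ is nearest to $w$. Lemma 1 gives $\lambda(\varepsilon^2-h(w))\ge0$. Since $h(w)\ge c\varepsilon>\varepsilon^2$, we get $\lambda=0$. So $w\ne0$ solves $VI(C,M)$, contrary to Step 1.

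We can now prove (a). In (11) with $z=0$, we have $(\nu,y)=0$, so $\nu\in\mathcal N_A(0)$. This cone is orthogonal to $E$, because the origin is interior to $C$. Since $\dot y\in E$, we obtain $\dot y=-F(y)$ and $\nu=F(y)-M(y)$. The inclusion in (a) extends to all of $\Omega$ by continuity.

**Step 3: all small vectors of $E$ are neutral.** Choose $\delta>0$ such that $C$ contains the closed ball of radius $\delta$ in $E$. Then $h(w)\ge\delta\|w\|$ on $E$. So $\operatorname{dist}^2(\cdot,\Omega)$ is at most $r^2-\delta^2$ on the sphere $\|w\|=\delta$, while it equals $r^2$ at the origin.

Let $w\in E$ be so small that $\|w\|<\delta$ and $\operatorname{dist}^2(w,\Omega)>r^2-\delta^2$. Solve $\dot y=-F(y)$ *backward* from $y(0)=w$. By (a), $\Omega$ is invariant for the flow (2) with $(C,F)$ in place of $(A,M)$. Lemma 1 for this flow shows that the distance to $\Omega$ cannot decrease backward in time. Hence $y$ stays in a compact subset of the open ball and exists for all $s\le0$.

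Let $\Lambda$ be the set of accumulation points of $y(s)$ as $s\to-\infty$. It is invariant. By Lemma 1, $\operatorname{dist}(y(s),\Lambda)$ is nonincreasing in $s$, and it tends to zero as $s\to-\infty$. Thus $w\in\Lambda$.

Since $\|y(s)\|$ is monotone, the norm is constant on $\Lambda$. So the forward solution from $w$ has constant norm, which gives $(F(w),w)=0$.

**Step 4: the rotation.** Lemma 3(b) now gives (b). The map $K$ is invertible because $F$ vanishes only at the origin.

On $\Omega$, the flow is $\dot y=-\varphi(y)Ky$ with $\varphi$ continuous and positive. Its trajectory from $x$ is therefore $\{e^{-\theta K}x:\theta\ge0\}$, and this set is dense in $\Omega$. A closed subsemigroup of a compact group is a group, so the closure is unchanged if $\theta$ ranges over $\mathbb R$. This proves (c). ∎

### 3.3 Proof of Theorem 2

We need two facts: a torus always produces a vortex, and it has invariant copies near every equilibrium. The first rests on an averaging property.

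**Lemma 4.** *Let $S\subset A$ and $z\in\operatorname{conv}S$, with $(M(x),z-x)=0$ for all $x\in S$. Suppose that $z+\varepsilon u\in A$ for small $\varepsilon>0$, and that $(M(x),u)\ge0$ for all $x\in S$. Then $(M(z),u)\ge0$.*

*Proof.* By (1), $(M(z+\varepsilon u),z+\varepsilon u-x)\ge0$ for $x\in S$. Average over $x$ with weights representing $z$, divide by $\varepsilon$, and let $\varepsilon\to0$. ∎

**Lemma 5.** *In the setting of Proposition 1, there is a vortex centered at the origin.*

*Proof.* Let $\omega>0$ be the largest modulus of an eigenvalue of $K$, and let $P$ be the orthogonal projection onto $\ker(K^2+\omega^2I)$. Since $\Omega$ spans $E$, Proposition 1(c) shows that $P\Omega$ is a circle of positive radius. On its plane $\Pi$, the map $U=K/\omega$ is a rotation by a right angle.

Fix $x\in\Omega$ and let $S_0=\{x'\in\Omega:Px'=Px\}$. The points $e^{2\pi kK/\omega}x$, $k=0,1,\dots$, lie in $S_0$. Their averages converge to $Px$, because all other frequencies of $K$ lie strictly between $0$ and $\omega$. Hence $Px\in\operatorname{conv}S_0$.

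Let $w=sPx$ with $0<s<1$, and let $S=S_0\cup\{0\}$. For $x'\in S_0$ we have $(Kx',w)=s(KPx,Px)=0$. So $(M(x'),w)=(M(x'),x')=0$ for all $x'\in S$, and Lemma 4 applies with $z=w$.

Taking $u=-w$ gives $(F(w),w)\le0$. Equality holds because the origin is an equilibrium. By Proposition 1(b), $F(w)$ is a positive multiple of $Uw$.

Next take $u=a-P_Ea$ with $a\in A$. Since $w$ is interior to $C$ in $E$, for small $\varepsilon$ we have
$$w+\varepsilon u=(1-\varepsilon)\,\frac{w-\varepsilon P_Ea}{1-\varepsilon}+\varepsilon a\in A.$$
For $x'\in S$ we have $(M(x'),u)=(M(x')-F(x'),a)\ge0$, by Proposition 1(a) and the equilibrium condition at the origin. Lemma 4 gives $(M(w)-F(w),a)\ge0$. Thus $F(w)-M(w)\in\mathcal N_A(0)$, which is (4). ∎

**Lemma 6.** *Let $\Omega$ be a minimal set with more than one point, let $a'$ be any Nash equilibrium, and let $0<s<1$. Then $\Omega_s=a'+s(\Omega-a')$ is invariant and contains no equilibrium.*

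*Proof.* By Lemma 1 and minimality, every equilibrium is equidistant from all points of $\Omega$. Let $r'$ be this distance for $a'$. The equality case of the triangle inequality gives
$$\Omega_s=\{w\in A:\|w-a'\|\le sr',\ \operatorname{dist}(w,\Omega)\le(1-s)r'\}.$$
This set is invariant by Lemma 1. The point $a'+s(x-a')$ is strictly closer to $x$ than to the other points of $\Omega$, so it is not an equilibrium. ∎

*Proof of Theorem 2.* Let $(*)$ be the statement that every minimal set is a single point. By Lemma 2, $(*)$ implies statements 1 and 2. Clearly 2 implies 3 and 4, and 4 implies 5.

Suppose $(*)$ fails for a minimal set $\Omega$. Lemma 5 shows that 5 fails. A convergent trajectory tends to an equilibrium, so Lemma 6 with small $s$ shows that 3 fails.

Finally, $\Omega$ is at a distance $\delta>0$ from the set of equilibria. Start at $\mu(0)\in\Omega$ and replace an admissible $\gamma$ by $\varepsilon\gamma$, where $0<\varepsilon\le1$. By (8), $\mathbb E\operatorname{dist}^2(\mu(t),\Omega)\le c_2\varepsilon$ for all $t$, with $c_2$ independent of $\varepsilon$. By Fatou's lemma, the probability of convergence to an equilibrium is at most $c_2\varepsilon/\delta^2$. So 1 fails too. ∎

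### 3.4 Proof of Theorem 3

Call $\rho$ *bad* if the game has a vortex in the coordinates of Remark 1. By Theorem 2, it suffices to show that the bad vectors lie in the zero set of a nonzero polynomial. We may assume that there is at least one. We will show that all vortices, for all bad $\rho$, come from eigenvectors of finitely many linear maps.

**Step 1: a common center.** Choose the origin in the relative interior of the convex set of equilibria. Let $\rho$ be bad, and work for the moment in the coordinates of Remark 1. Take a circle of a vortex, with center $a^*$. We can write $0=a'+s(a^*-a')$ with $a'$ an equilibrium and $0<s<1$.

Lemma 6 gives an invariant circle centered at the origin and free of equilibria. A minimal subset of this circle is infinite, so its center in Proposition 1 is the origin. Lemma 5 then gives a vortex centered at the origin.

Return to the original coordinates, and let
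$$V=\{v:\pm\varepsilon v\in A\text{ for some }\varepsilon>0\}.$$
This subspace is a product of subspaces of the players' action spaces. It is orthogonal to $\mathcal N_A(0)$, and $A$ contains an open ball of $V$ about the origin. From now on $F=P_VM$ on this ball, and $b(x,y)=(F(x),y)$. The mapping $F$ is pseudo-monotone, with $F(0)=0$.

For each bad $\rho$, put $W=\operatorname{diag}(\rho_i^{-1}I_d)$. This matrix preserves $V$. Condition (4) gives a plane $\Pi_\rho\subset V$ and a linear bijection $U_\rho$ of $\Pi_\rho$ such that, for small $w\in\Pi_\rho$,
$$F(w)\text{ is a positive multiple of }WU_\rho w,\qquad(WU_\rho w,w)=0. \tag{12}$$
From now on, $E$ denotes the span of all the planes $\Pi_\rho$.

**Step 2: all small vectors of $E$ are neutral.** We first prove a midpoint rule: if $x,y$ are neutral and $b(x,y)=0$, then $z=(x+y)/2$ is neutral. Lemma 3(a) gives $b(y,x)=0$. Lemma 4 with $u=-z$ then gives $(F(z),z)\le0$, and equality holds because the origin is an equilibrium. By Lemma 3(a), the same argument applies to $-x,-y$.

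Suppose that the small vectors of a subspace $E'$ are neutral, and let $\rho$ be bad. Take small $w\in E'$ and $v\in\Pi_\rho$. Let $v_0$ be the projection of $w$ onto $\Pi_\rho$ for the inner product $(W\cdot,\cdot)$, and put $w'=w-v_0$.

By (12), every small $q\in\Pi_\rho$ is neutral and satisfies $b(q,w')=0$. In particular, $b(-2v_0,2w)=0$, so the midpoint $w'$ is neutral. The same argument for $2w$ shows that $2w'$ is neutral. The midpoint of $2(v+v_0)$ and $2w'$, which is $v+w$, is then neutral too. Hence the small vectors of $E'+\Pi_\rho$ are neutral. Finitely many of the planes span $E$, so the claim follows by induction.

It follows that *$E$ contains no nonzero vector supported on one player's coordinates*. If $v$ were such a vector for player $i$, then $\frac{d}{ds}J_i(sv)=(F(sv),v)=0$ for small $s$. This would contradict strictness of the equilibrium at the origin.

**Step 3: linearity on hyperplanes.** By Lemma 3(b), $P_EF(x)=\varphi(x)Kx$ on an open ball $B$ of $E$, with $K$ skew-symmetric and $\varphi>0$. We also need to control the components of $F$ orthogonal to $E$.

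*Claim. For each hyperplane $H$ of $E$ containing $\ker K$, there is a linear map $G_H:H\to V$ such that $F(x)$ is a positive multiple of $G_Hx$ for all $x\in H\cap B$.*

Put $G=F/\varphi$ on $B\setminus\ker K$. This mapping is continuous, and $P_EG(x)=Kx$. Let $X=(H\cap B)\setminus\ker K$. Since $K$ is skew-symmetric, $H=\{x\in E:(Kz,x)=0\}$ for some $z\in X$. Choose $e\in E$ with $(Ke,z)=1$.

Let $z=\sum_j\alpha_jx_j$ be a convex combination of points of $X$. Fix $u\in V$ and numbers $\lambda_j>-(G(x_j),u)$. Put $y=z+\varepsilon u$ and $x_j'=x_j+\varepsilon\lambda_je$. For small $\varepsilon>0$,
$$(G(x_j'),y-x_j')=\varepsilon\big[\lambda_j+(G(x_j'),u)\big]>0.$$
By (1), $(F(y),y-x_j')\ge0$. Average over $j$, divide by $\varepsilon$, and let $\varepsilon\to0$. Since $(Kz,e)=-1$, we obtain
$$(G(z),u)+\sum_j\alpha_j\lambda_j\ge0.$$
Let each $\lambda_j$ decrease to $-(G(x_j),u)$, and repeat the argument with $-u$. This gives
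$$G(z)=\sum_j\alpha_jG(x_j). \tag{13}$$

Consider a scalar component $f$ of $G$ on $X$. By (13), the point $(z,f(z))$ is not interior to the convex hull of the graph of $f$. A supporting hyperplane there is not vertical, because $X$ is open in $H$. So there is an affine function $\ell$ such that $f-\ell$ does not change sign and vanishes at $z$.

Every $x\in X$ occurs with positive weight in a convex combination of points of $X$ representing $z$. Hence (13) forces $f=\ell$. Thus $G$ is affine on $X$.

Next, let $x,x'\in B$ satisfy $b(x,x')=b(x',x)=0$. Lemma 4 applies on the segment between them, for all directions $u\in V$. By Farkas' lemma,
$$F(w)\in\operatorname{cone}\{F(x),F(x')\}\qquad(w\in[x,x']). \tag{14}$$
Take $x'=0$ and compare projections onto $E$. This gives $G(sx)=sG(x)$ for $x\in X$ and $0<s<1$. So $G$ agrees on $X$ with a linear map $G_H$.

It remains to treat $w\in B\cap\ker K$, where $P_EF(w)=0$. Apply (14) to the midpoint of $z$ and $w$, and again compare projections onto $E$. We get $G_Hw=\lambda F(w)$ with $\lambda\ge0$. This suffices unless $G_Hw=0$.

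If $G_Hw=0$, then $F(w+\varepsilon z)$ is a positive multiple of $G(z)$ for small $\varepsilon>0$. So $F(w)$ is a nonnegative multiple of $G(z)$. Since $P_EF(w)=0\ne Kz$, we conclude that $F(w)=0$. The claim is proved.

**Step 4: an eigenvalue equation.** Choose distinct hyperplanes $H_1,\dots,H_m$ of $E$ whose intersection is $\ker K$. On $H_j\cap H_k$, the linear maps $G_{H_j}$ and $G_{H_k}$ are pointwise positive multiples of each other. They therefore differ there by one positive constant, since a linear map for which every nonzero vector is an eigenvector is scalar.

After rescaling one of them, they combine into a linear map $T_{jk}:E\to V$, for $j\ne k$. On $(H_j\cup H_k)\cap B$, the vector $F(x)$ is a positive multiple of $T_{jk}x$.

Let $\rho$ be bad. By (12), $(Kw,U_\rho w)>0$ for nonzero $w\in\Pi_\rho$, so $\Pi_\rho\cap\ker K=\{0\}$. Hence $\Pi_\rho\cap H_j\cap H_k=\{0\}$ for some $j\ne k$. The plane $\Pi_\rho$ then has a basis consisting of one vector from $H_j$ and one from $H_k$.

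By (12), $W^{-1}T_{jk}$ maps this basis to another basis of $\Pi_\rho$. It therefore has a nonzero complex eigenvalue $\zeta$ on that plane. Writing $E_{\mathbb C}$ for the complexification of $E$, we have
$$T_{jk}x=\zeta Wx\quad\text{for some nonzero }x\in E_{\mathbb C}. \tag{15}$$

**Step 5: a dimension count.** Fix one of the maps $T=T_{jk}$, and let
$$\Sigma=\{\xi\in\mathbb C^N:\ Tx=\operatorname{diag}(\xi_iI_d)\,x\ \text{ for some nonzero }x\in E_{\mathbb C}\}.$$
This set is algebraic, as it is defined by the vanishing of minors.

By Step 2, $E_{\mathbb C}$ contains no nonzero vector supported on one player's coordinates. So $N\ge2$, and there is $c>0$ such that $\max_{l\ne i}\|x^l\|\ge c\|x\|$ for all $i\in[N]$ and $x\in E_{\mathbb C}$. Consequently,
$$\min_{l\ne i}|\xi_l|\le\|T\|/c\qquad(\xi\in\Sigma,\ i\in[N]). \tag{16}$$

Suppose that $\Sigma$ has complex dimension at least $N-1$. Then it contains the zero set of a nonconstant polynomial, which depends on some variable $\xi_i$. Choose all other variables larger than $\|T\|/c$ in modulus, and such that the leading coefficient in $\xi_i$ is nonzero. The polynomial then has a root in $\xi_i$, contrary to (16).

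Hence $\dim\Sigma\le N-2$. The set of complex multiples of points of $\Sigma$ has dimension at most $N-1$, so it lies in the zero set of a nonzero polynomial.

By (15), if $\rho$ is bad, then $(1/\rho_1,\dots,1/\rho_N)$ lies in one of these finitely many zero sets. Multiply the corresponding polynomials, clear denominators, and take a nonzero real or imaginary part. This gives the polynomial $p$. ∎

## 4. Case Study

### 4.1 Problem setup

Consider three players on a ring, with $A_i=[-1,1]$ and indices taken modulo 3. Let $\chi$ be a smooth, compactly supported function equal to $a^1$ on $A$, and put
$$M_i(a)=(1+\varepsilon\chi(a))(a^i+2a^{i+1}),\qquad J_i(a)=\int_0^{a^i}M_i(s,a^{-i})\,ds.$$
For small $\varepsilon>0$, each cost is strongly convex in the player's own action.

The linear map $a\mapsto[a^i+2a^{i+1}]_i$ has the quadratic form $(a^1+a^2+a^3)^2$, so it is monotone. Multiplication by a positive function preserves (1). Hence Assumptions 1–3 hold, and the origin is a Nash equilibrium.

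### 4.2 Equal and unequal learning rates

On the plane $a^1+a^2+a^3=0$, the linear map is $\sqrt3$ times a rotation by a right angle. So for equal rates the game has a vortex, and Theorem 2 shows that the algorithm can fail. Strong convexity of the individual costs does not prevent this.

Averaging does not help either. Along a circle of the vortex, the time average of $a^1$ under (2) is a positive multiple of
$$\oint\frac{a^1}{1+\varepsilon a^1}\,d\theta=-\varepsilon\oint\frac{(a^1)^2}{1+\varepsilon a^1}\,d\theta<0.$$
The time average is thus a nonzero point of the vortex, and it is not an equilibrium. The center of the circle is one, as Theorem 1 requires.

For general rates, the linearized flow at the origin has the characteristic polynomial
$$\lambda^3+(\rho_1+\rho_2+\rho_3)\lambda^2+(\rho_1\rho_2+\rho_2\rho_3+\rho_3\rho_1)\lambda+9\rho_1\rho_2\rho_3.$$
By the Routh–Hurwitz criterion, all roots have negative real part exactly when $\big(\sum_i\rho_i\big)\big(\sum_i\rho_i^{-1}\big)>9$. This holds unless $\rho_1=\rho_2=\rho_3$. Theorem 2 and Remark 1 turn this local computation into a global statement: whenever the rates are not all equal, the algorithm converges almost surely from every initial point.

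The strictness assumption of Theorem 3 cannot be dropped. The two-player game $J_1=a^1a^2=-J_2$ on $[-1,1]^2$ has a vortex for every choice of rates.

## 5. Conclusion

In a pseudo-monotone game, payoff-based gradient play either converges or approaches a torus of rotations about a Nash equilibrium. The second outcome is possible exactly when the game contains a vortex. When all equilibria are strict, vortices occur only for an algebraically exceptional set of learning rates, so privately randomized rates restore convergence. These results are asymptotic. How the speed of convergence depends on the distance of the rates from the exceptional set remains open.
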